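# The Best Reconstruction Limit of Gaussian Compressed Sensing with Correlation of Limited Range at Low Signal Density

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how far correlation between expansion bases can lower the $L_1$ reconstruction limit of a Gaussian compression matrix of Kronecker type. The measurements are noiseless, the signal has i.i.d. symmetric entries of density $\rho$, and the correlation matrix has unit diagonal. Let $\alpha_0$ be the limit without correlation. Suppose that the largest eigenvalue of the correlation matrix is at most an integer $K$, as it is when bases $K$ or more apart are uncorrelated. We prove that the limit is at least $\alpha_0(K\rho)/K+(1-1/K-o(1))\rho$ as $K\rho\to0$, uniformly in $K$. Block-diagonal matrices attain this bound for $K\le\rho^{-\theta}$ with fixed $\theta<1/4$, and come within $(4+o(1))\rho$ of it whenever $K\rho\to0$. In particular, as $\rho\to0$ the best tridiagonal correlation saves $2\ln2-1/2$ measurements per non-zero coefficient.

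## I. Introduction

Compressed sensing recovers a sparse vector $x^0\in\mathbb R^N$ from $P$ linear measurements $y=Fx^0$ [1], [2]. In this article the entries of $x^0$ are independent. Each is zero with probability $1-\rho$ and standard Gaussian otherwise. Only the signs $s_i=\operatorname{sgn}x_i^0$ will matter. The $L_1$-norm reconstruction
$$\text{minimize }\|x\|_1\quad\text{subject to }Fx=y$$
*succeeds* if $x^0$ is its only solution. The reconstruction limit $\alpha_c$ is the infimum of the rates $\alpha$ for which, with $P=\lceil\alpha N\rceil$, the probability of success tends to one as $N\to\infty$ at fixed $\rho$. For an i.i.d. Gaussian matrix it equals [3]–[5]
$$\alpha_0(\rho)=\min_{\lambda\ge0}\{\rho(1+\lambda^2)+(1-\rho)T(\lambda)\},\qquad T(\lambda)=\mathbb E(|Z|-\lambda)_+^2, \tag{1}$$
where $Z$ is standard Gaussian.

Takeda and Kabashima [6] studied the Kronecker model
$$F=\sqrt{R_{\rm r}}\;\Xi\,\sqrt{R_{\rm t}}, \tag{2}$$
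in which $\Xi$ is i.i.d. Gaussian, $R_{\rm r}$ correlates the observation vectors and $R_{\rm t}$ correlates the expansion bases. They derived a replica formula for $\alpha_c$ and evaluated it for uniform correlation between adjacent bases. They found a loss of about 1% at $\rho=0.5$ and left other correlations open.

Rigorous analyses of a given well-conditioned $R_{\rm t}$ followed in [7], [8]. Huang [8] treats $2\times2$ blocks explicitly and reports shifts in both directions when the signs are unbalanced. Chen et al. [9] prove that matrices with a sufficiently incoherent row space have the limit (1). These works evaluate a given matrix. We know of no published result that optimizes the limit over correlations of a given range.

Here we carry out that optimization at low density. We take $R_{\rm r}$ nonsingular, so that it does not affect $\ker F$. We take $R_{\rm t}$ positive semidefinite with unit diagonal. We say that $R_{\rm t}$ has *range $K$* if its entries vanish for $|i-j|\ge K$, so range 2 means tridiagonal. We prove that the smallest limit available with range $K$ is
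$$\frac{\alpha_0(K\rho)}{K}+\Big(1-\frac1K+o(1)\Big)\rho \tag{3}$$
as $\rho\to0$, uniformly for $K\le\rho^{-\theta}$ with fixed $\theta<1/4$. The lower bound needs only $K\rho\to0$ and $\|R_{\rm t}\|\le K$. It assumes no band structure, stationarity or invertibility.

The first term of (3) is the cost of finding the occupied blocks among $N/K$ blocks. The second is the cost of locating a coefficient inside its block.

Some ingredients are borrowed. We pass from geometry to probability by the kinematic theorem of [5], and we use the standard upper bound by the distance to a scaled subdifferential [10]. Replacing a vector by a cluster on a short arc is a device of Barvinok, Lee and Novik [11]. Certificates that interpolate a value and a zero gradient are used in super-resolution [12]. The scale $1-R_{ij}\asymp\lambda^{-2}$ is that of Hüsler and Reiss for Gaussian extremes [13].

## II. Variational analysis

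### A. Reduction to test vectors

Write $R=R_{\rm t}=A^TA$, where $A=\sqrt{R_{\rm t}}$ has unit columns $a_i$. Let $g\sim N(0,I_N)$ be independent of $s$, and put $h=A^Tg$. We write $|\cdot|$ for the Euclidean norm and $\Phi$ for the distribution function of $Z$. Define
$$J(v)=\sum_{s_i\ne0}s_iv_i+\sum_{s_i=0}|v_i|,\qquad \Psi_\lambda(v)=2h^Tv-v^TRv-2\lambda J(v).$$
Reconstruction fails exactly when $Fv=0$ and $J(v)\le0$ for some $v\neq0$. The cone $\mathcal C=\{Av:J(v)\le0\}$ has statistical dimension
$$\delta(s)=\mathbb E_g\max_{J(v)\le0}\,(2h^Tv-v^TRv).$$

Theorem I of [5] gives the following for fixed $s$ and $0<\epsilon<1$.

- If $P\le\delta(s)-\sqrt{8N\ln(4/\epsilon)}$, then $\mathcal C\cap\ker\Xi\ne\{0\}$ with probability at least $1-\epsilon$. This event implies failure.
- If $P\ge\delta(s)+\sqrt{8N\ln(4/\epsilon)}$, then $\mathcal C\cap\ker\Xi=\{0\}$ with probability at least $1-\epsilon$. This event implies success when $R$ is nonsingular.

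**Lemma 1.** *Fix $\rho$.*

*(a) Suppose that for all large $N$ and every $\lambda\in[0,2/\rho]$ there is a vector $v=v(h,s)$ with $\mathbb E|v|^2\le M_0N$ and $\mathbb E\Psi_\lambda(v)\ge aN$, where $M_0$ and $a$ are constants. Then the probability of success tends to zero for $\alpha<a$.*

*(b) Let $\Gamma$ be a positive definite $K\times K$ matrix with constant diagonal. Let $R$ consist of diagonal blocks proportional to $\Gamma$, with fewer than $K$ leftover indices uncorrelated. For one block, with $h\sim N(0,\Gamma)$, put*
$$\Delta=\min\big\{(w-h)^T\Gamma^{-1}(w-h):\ \|w\|_\infty\le\lambda,\ w_i=\lambda s_i\text{ if }s_i\ne0\big\}.$$
*Then $\alpha_c\le\mathbb E\Delta/K$ for every $\lambda>0$.*

*Proof.* (a) For $M\ge1$ let $V(\lambda)=\max_{|v|^2\le MN}\Psi_\lambda(v)\ge0$. We have $\Psi_\lambda(v)\le|g|^2+2\lambda\sqrt N|v|$, and the test vector leaves the ball with probability at most $M_0/M$. By Cauchy–Schwarz, $\mathbb EV(\lambda)\ge aN-O(N/\sqrt M)$ on $[0,2/\rho]$.

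Let $v^*$ be a maximizer. Changing $s_i$ lowers $V$ by at most $4\lambda|v_i^*|$. The gradient of $V$ in $g$ is $2Av^*$, and $V\ge0$ gives $|Av^*|^2\le4|g|^2+4\lambda\sqrt MN$. The Efron–Stein and Gaussian Poincaré inequalities [14] therefore give $\operatorname{Var}V(\lambda)=O(N)$. Since $V/N$ is $2\sqrt M$-Lipschitz in $\lambda$, it concentrates uniformly on $[0,2/\rho]$.

The choice $v=-s$ shows that $\mathbb EV(2/\rho)\ge3N$, whereas $\mathbb EV(0)\le N$. As $V$ is convex, its infimum over $\lambda\ge0$ lies in $[0,2/\rho]$ with probability tending to one. By the minimax theorem,
$$\inf_{\lambda\ge0}V(\lambda)=\max_{|v|^2\le MN,\ J(v)\le0}(2h^Tv-v^TRv).$$
Taking $M$ large, we find for each $a'<a$ that $\delta(s)\ge a'N$ with probability tending to one.

(b) Rescaling $R$ does not change $\delta(s)$, so take its blocks equal to $\Gamma$. If $w$ meets the constraints in every block and $J(v)\le0$, then $w^Tv\le0$. Hence $2h^Tv-v^TRv\le(h-w)^TR^{-1}(h-w)$. Thus $\delta(s)$ is at most the sum of $\mathbb E_h\Delta$ over the blocks, plus $O(1)$. The law of large numbers completes the proof. ∎

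### B. A bound for every density

Expanding the square gives, for any $u=u(h,s)$,
$$\mathbb E\Psi_\lambda(-\lambda s+u)=\rho\lambda^2N+\mathbb E\big[2(h+\lambda Rs)^Tu-u^TRu-2\lambda J(u)\big]. \tag{4}$$
We also use the Hermite expansion of an odd function $f$:
$$\mathbb Ef(h_i)f(h_j)=\sum_{k\text{ odd}}c_k^2R_{ij}^k,\qquad\sum_kc_k^2=\mathbb Ef(Z)^2. \tag{5}$$
Let $\eta(t)=\operatorname{sgn}(t)(|t|-\lambda)_+$.

**Proposition 1.** *If $\operatorname{Tr}R^2\le KN$, then for every $\rho\in(0,1)$,*
$$\alpha_c\ge\min_{\lambda\ge0}\Big\{\rho\lambda^2+\frac{\rho+(1-\rho)T(\lambda)}K\Big\}. \tag{6}$$

*Proof.* In (4) take $u_i=h_i/K$ if $s_i\ne0$, and $u_i=\eta(h_i)/K$ otherwise. Put $S=\rho+(1-\rho)T(\lambda)$. The terms that are odd in the signs have mean zero, and the other linear terms give $2NS/K$. Averaging over $s$ and using (5) gives $|\mathbb Eu_iu_j|\le|R_{ij}|S/K^2$, so $\mathbb Eu^TRu\le NS/K$. Hence $\mathbb E\Psi_\lambda/N$ is at least the expression in braces. Apply Lemma 1(a). ∎

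The hypothesis holds if $\|R\|\le K$, because then $\sum_jR_{ij}^2\le K$ for every $i$.

Put $\nu=K\rho$ and, for small $\nu$, define $\lambda_\nu$ by $T(\lambda_\nu)=2\nu$. Since $T(\lambda)\sim4e^{-\lambda^2/2}/(\sqrt{2\pi}\lambda^3)$, as $\nu\to0$ we have
$$\lambda_\nu^2=2\ln\tfrac1\nu-3\ln\ln\tfrac1\nu-\ln(4\pi)+o(1), \tag{7}$$
$$T(\lambda)=(2+o(1))\,\nu e^{-\xi/2}\quad\text{for bounded }\xi=\lambda^2-\lambda_\nu^2. \tag{8}$$
For $q>0$,
$$\min_\xi\,(\xi+2qe^{-\xi/2})=2+2\ln q. \tag{9}$$
The function minimized in (1) is convex in $\lambda$, so (8) and (9) give
$$\alpha_0(\nu)/K=\rho\,(\lambda_\nu^2+3+o(1)). \tag{10}$$
Proposition 1 falls short of (3) by about $2(1-1/K)\rho$. The rest of this section closes that gap.

### C. The cost of telling neighbors apart

Let $C$ be a set of $m$ indices with $0\le R_{ij}<1$ for distinct $i,j\in C$, and let $\lambda>0$. Define
$$z_{ij}=\frac{h_j-R_{ij}h_i}{\sqrt{1-R_{ij}^2}},\qquad t_{ij}=\lambda\sqrt{\frac{1-R_{ij}}{1+R_{ij}}},\qquad Y_i=\max_{j\in C\setminus\{i\}}(z_{ij}-t_{ij})_+,$$
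with $Y_i=0$ if $m=1$. Each $z_{ij}$ is standard Gaussian, and the family $(z_{ij})_j$ is independent of $h_i$. With $\zeta_C=\max_{i\in C}(|h_i|-\lambda)_+$, put
$$\Theta_C=\frac{\mathbb E\zeta_C^2}{T(\lambda)}+m^2\Phi(-\lambda),\qquad D_C=\frac1m\sum_{i\in C}\mathbb EY_i^2 .$$
The number $\Theta_C\ge1$ counts the effectively independent columns in $C$. The number $D_C$ is the extra cost of a non-zero coefficient in $C$. The next lemma says that they cannot both be small.

**Lemma 2.**

*(a) $D_C+2\ln\Theta_C\ge1-1/m$.*

*(b) For all $\beta,\epsilon>0$ there is $m_0$ such that $D_C\ge1-\epsilon$ whenever $m\ge m_0$ and $|a_i-a_j|\le\beta/\lambda$ throughout $C$.*

*Proof.* Regard $Y_i$ as a function of $g$. For $0<\sigma\le1$ let $q_i(\sigma)=\Pr(Y_i(\sigma g)=0)$. The function $Y_i(\sigma g)^2/2$ is convex. Its distributional Laplacian therefore dominates its pointwise Laplacian, which equals $\sigma^2$ almost everywhere on $\{Y_i(\sigma g)>0\}$. Gaussian integration by parts gives
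$$\mathbb E\big[Y_i(\sigma g)\,g^T(\nabla Y_i)(\sigma g)\big]\ge\sigma\,(1-q_i(\sigma)). \tag{11}$$
The definitions also give
$$h_i\ge\lambda/\sigma\ \text{ and }\ z_{ij}<t_{ij}/\sigma\quad\Longrightarrow\quad h_j<h_i. \tag{12}$$

(a) The claim is immediate if $m=1$ or $\Theta_C\ge e^{1/2}$, so assume neither. Put $q_i=q_i(1)$ and $t=\max_{i\ne j} t_{ij}$.

Condition on a value $h_i\ge\lambda$. The event $h_j\le-h_i$ requires $z_{ij}\le-\lambda$. By (12), $|h_i|$ is thus the unique largest modulus in $C$ with probability at least $q_i-m\Phi(-\lambda)$. The same holds for $h_i\le-\lambda$. Summing over $i$ gives $\Theta_C\ge\sum_iq_i$. Since $\Theta_C$ increases with $C$, the same bound for a pair attaining $t$ gives $\Theta_C\ge2\Phi(t)$.

As $2\Phi(1)>1.68>e^{1/2}$, we have $t<1$. The concave function $2\ln(2\Phi(t))$ vanishes at 0 and exceeds 1 at 1, so $2\ln\Theta_C\ge t$. Also $2\ln\Theta_C\ge\Theta_C-1$, because $1\le\Theta_C\le2$.

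Where $Y_i>0$ we have $g^T\nabla Y_i\le Y_i+t$. Hence (11) at $\sigma=1$ and Cauchy–Schwarz yield
$$1-q_i\le\mathbb EY_i^2+t\sqrt{(1-q_i)\,\mathbb EY_i^2}.$$
This implies $\mathbb EY_i^2\ge(1-t)(1-q_i)$. Therefore
$$D_C\ge(1-t)\Big(1-\frac{\Theta_C}m\Big)\ge1-\frac1m-\Big[\Big(1-\frac1m\Big)t+\frac{\Theta_C-1}m\Big].$$
The bracket is at most $2\ln\Theta_C$.

(b) The left side of (11) is $\frac12\frac{d}{d\sigma}\mathbb EY_i(\sigma g)^2$. Hence
$$D_C\ge\int_0^12\sigma\Big(1-\frac1m\sum_iq_i(\sigma)\Big)d\sigma. \tag{13}$$
Let $E_i$ be the event that $h_i>h_j$ for all other $j\in C$. Let $\mu_i$ be the law $N(\lambda a_i/\sigma,I)$ for $g$. This shift leaves every $z_{ij}$ unchanged, so (12) gives $\mu_i(E_i)\ge q_i(\sigma)/2$.

Fix $l\in C$. The density $d\mu_i/d\mu_l$ has second moment at most $e^{\beta^2/\sigma^2}$, so $\mu_i(E_i)\le e^{\beta^2/(2\sigma^2)}\mu_l(E_i)^{1/2}$. The events $E_i$ are disjoint, and therefore
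$$\frac1m\sum_iq_i(\sigma)\le\min\{1,\ 2e^{\beta^2/(2\sigma^2)}m^{-1/2}\}.$$
Insert this in (13) and let $m\to\infty$. ∎

For the rest of this section $\|R\|\le K$, $\nu\to0$ and, unless stated otherwise, $|\xi|\le5$. Thus $\lambda\to\infty$ and $\nu\lambda\to0$. All error terms are uniform in $N$, $R$ and $\xi$. Replacing $a_i$ by $-a_i$ does not change the problem, so we reverse signs freely.

Fix an integer $m_0$. We use two kinds of index sets.

- A set is *spread* if it has at most $m_0$ elements and $0\le R_{ij}\le1-\nu\lambda$ for distinct elements. Singletons are spread.
- A set is *tight* if it has at least $\max(2,K/\sqrt\lambda)$ elements and $R_{ij}\ge1-4\nu\lambda$ throughout.

**Lemma 3.** *Let the indices be partitioned into spread and tight sets. Put $c_i=1+D_C$ if $i$ lies in a spread set $C$, and $c_i=\sqrt\lambda/64$ if it lies in a tight set. Let $u^0=u^0(h)$ satisfy $\mathbb E|u^0|^2=O(N)$ and $\mathbb Eu^{0T}Ru^0=O(\rho N)$, and put*
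$$U=\mathbb E\big[2h^Tu^0-u^{0T}Ru^0-2\lambda\|u^0\|_1\big].$$
*Then there is a vector $v$, with $\mathbb E|v|^2=O(N)$ at fixed $K$ and $\rho$, such that*
$$\mathbb E\Psi_\lambda(v)\ge\rho\lambda^2N+U+\rho\sum_ic_i-o(\rho N).$$

*Proof.* For each set $C$ we choose a vector $u^C$ that is supported on $C$ and depends only on $(h_C,s_C)$. Take $u=u^0+\sum_Cu^C$ in (4). Put $\bar u=\sum_C\mathbb E[u^C\mid h]$ and
$$\Psi_C=2(h_C+\lambda R_{CC}s_C)^Tu^C-u^{CT}R_{CC}u^C-2\lambda J(u^C).$$
The function $J$ is subadditive, $J(u^0)\le\|u^0\|_1$, and the vectors $s_C$ are independent and centered. Hence (4) is at least
$$\rho\lambda^2N+U+\sum_C\mathbb E\Psi_C-\mathbb E\bar u^TR\bar u-2\mathbb Eu^{0T}R\bar u. \tag{14}$$

*Tight sets.* Let $m=|C|$. Since $\|R\|\le K$, we have $m\le2K$. If $s_C$ has exactly two non-zero entries $s_i=-s_j$, take $u^C=-s_C/(4\nu)$. Otherwise take $u^C=0$. The first event has probability at least $m^2\rho^2/16$, and on it
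$$\mathbb E_h\Psi_C=\frac{\lambda R_{ij}}\nu-\frac{1-R_{ij}}{8\nu^2}\ge\frac\lambda{4\nu}.$$
Thus $\mathbb E\Psi_C\ge m^2\rho\lambda/(64K)\ge m\rho\sqrt\lambda/64$. By symmetry these sets contribute nothing to $\bar u$.

*Spread sets.* Let $e_i$ be the coordinate vectors. If $s_C=e_i$, let $j$ attain the maximum in $Y_i$ and take
$$u^C=h_ie_i+Y_i\,\frac{e_j-R_{ij}e_i}{\sqrt{1-R_{ij}^2}},$$
omitting the second term for a singleton. The two directions are orthonormal for the form $R$, so
$$\Psi_C=h_i^2+2Y_i(z_{ij}-t_{ij})-Y_i^2=h_i^2+Y_i^2.$$
For $s_C=-e_i$ use $u^C(h,s)=-u^C(-h,-s)$. In all other cases take $u^C=0$. Then $\mathbb E\Psi_C=|C|\,\rho\,(1+D_C-o(1))$.

Finally, $u^C$ is non-zero with probability $O(\rho)$, and its mean square is $O(1/(\nu\lambda))$ for each $s_C$. Hence
$$\mathbb E\bar u^TR\bar u\le K\,\mathbb E|\bar u|^2=O\Big(\frac{KN\rho^2}{\nu\lambda}\Big)=O(\rho N/\lambda).$$
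By Cauchy–Schwarz, the last two terms of (14) are $o(\rho N)$. ∎

### D. The lower bound

**Theorem 1.** *For every $\epsilon>0$ there is $\nu_0>0$ with the following property. Let $K\ge1$ be an integer, let $0<K\rho\le\nu_0$, and let $R$ have unit diagonal and $\|R\|\le K$ for every $N$. Then the probability of success tends to zero whenever*
$$\alpha<\frac{\alpha_0(K\rho)}K+\Big(1-\frac1K-\epsilon\Big)\rho .$$

*Proof.* By passing to subsequences, it suffices to consider $\nu\to0$ with $K$ either fixed or tending to infinity. By Lemma 1(a) and (10), we need for each $\lambda$ a test vector with
$$\mathbb E\Psi_\lambda(v)\ge\rho N\big(\lambda_\nu^2+4-1/K-\epsilon/2-o(1)\big). \tag{15}$$

For bounded $\xi$, the expression in braces in (6) equals $\rho(\lambda_\nu^2+\xi+2e^{-\xi/2}+1/K+o(1))$. It is convex in $\lambda$. It is below $\rho(\lambda_\nu^2+4)$ at $\xi=0$ and above $\rho(\lambda_\nu^2+5)$ at $\xi=\pm5$. So the test vector of Proposition 1 settles all $|\xi|\ge5$. Now let $|\xi|\le5$.

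*Case 1: $K$ fixed.* Join $i$ and $j$ if $|R_{ij}|>1-1/\lambda$, and call the connected components clusters. A connected set of at most $K+1$ indices satisfies $R_{ij}\ge1-K^2/\lambda$ throughout, after sign reversals along a spanning tree. With $K+1$ indices this would contradict $\|R\|\le K$. So every cluster has at most $K$ elements, and we may assume that its correlations are positive.

On each cluster put $u^0_C=\psi(h_C)$, where
$$\psi(y)=\arg\max_u\big\{2y^Tu-\|u\|_1^2-|u|^2/\lambda-2\lambda\|u\|_1\big\}.$$
This map is odd, is $\lambda$-Lipschitz by strong concavity, and vanishes when $\|y\|_\infty\le\lambda$. Testing a single coordinate shows that the maximum is at least $\zeta_C^2/(1+1/\lambda)$. Since the maximum is non-negative, $u_C^{0T}R_{CC}u^0_C\le\|u^0_C\|_1^2\le4\zeta_C^2$.

Consider distinct clusters $C,C'$, and let $r\le1-1/\lambda$ be the largest $|R_{ij}|$ between them. If standard Gaussians $X,X'$ have correlation at most $r$ in modulus, the tail bounds for $X\pm X'$ give
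$$\Pr(|X|\ge\lambda,\ |X'|\ge\lambda)\le2e^{-\lambda^2/(1+r)}\le2e^{-\lambda^2/2-\lambda/4}.$$
For $i\in C$ and $j\in C'$, Gaussian interpolation gives
$$\mathbb Eu_i^0u_j^0=\int_0^1\sum_{k\in C,\,l\in C'}R_{kl}\,\mathbb E_\tau\big[\partial_k\psi_i(h_C)\,\partial_l\psi_j(h_{C'})\big]d\tau,$$
where $\mathbb E_\tau$ multiplies the cross-covariance by $\tau$. (If the covariance is singular, mollify $\psi$ and pass to the limit.) Since $e^{-\lambda^2/2}=O(\lambda^3\rho)$, we get $|\mathbb Eu^0_iu^0_j|=O(r\rho\lambda^5e^{-\lambda/4})$.

The terms of $\mathbb Eu^{0T}Ru^0$ that join distinct clusters thus total $O(\rho\lambda^5e^{-\lambda/4}\operatorname{Tr}R^2)=o(\rho N)$. So $u^0$ satisfies the hypotheses of Lemma 3, and
$$U\ge\sum_C\mathbb E\zeta_C^2-o(\rho N).$$

Apply Lemma 3 with $m_0=K$. A cluster that is not spread contains a tight pair. Split it into that pair and singletons. The pair contributes $\rho\sqrt\lambda/32$, which is more than (15) requires of the whole cluster.

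For a spread cluster of size $m$, by (8), (9) and Lemma 2(a), the contribution per index divided by $\rho$ is, up to $o(1)$,
$$\lambda_\nu^2+\xi+\frac{2K\Theta_C}{m}e^{-\xi/2}+1+D_C\ \ge\ \lambda_\nu^2+4+2\ln\frac Km-\frac1m. \tag{16}$$
The right side decreases in $m$, and $m\le K$. This proves (15).

*Case 2: $K\to\infty$.* Let $\kappa(r)=\mathbb E\eta(X)\eta(X')/T(\lambda)$ for standard Gaussians of correlation $r$. By (5), $\kappa$ is odd, and $\kappa(r)/r$ is nondecreasing and at most 1 on $(0,1]$. Also
$$\kappa(r)\le\mathbb E[\eta(X)^2\,1_{|X'|>\lambda}]/T(\lambda).$$
Under the weight $\eta(X)^2/T(\lambda)$, the variable $\lambda(|X|-\lambda)$ converges in law to a variable $W$ with density $w^2e^{-w}/2$ on $w>0$. At $r=1-b^2/(2\lambda^2)$ the last bound therefore tends to $\Pr(W+bZ>b^2/2)$, with $Z$ independent of $W$. Fix $b$ so that this is below $1/4$. For large $\lambda$ we obtain
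$$\kappa(r)\le r/4\qquad\text{for }0\le r\le1-b^2/(2\lambda^2). \tag{17}$$

Measure the distance between indices by $\min_\pm|a_i\pm a_j|$. Call $i$ *crowded* if at least $K/4$ indices lie at distance less than $b/\lambda$ from it. Put $\omega_i=1$ if $i$ is crowded, and $\omega_i=2$ otherwise. From (17) and $\sum_jR_{ij}^2\le K$ we get
$$\sum_jR_{ij}\kappa(R_{ij})\le K/\omega_i .$$
Take $u_i^0=\omega_i\eta(h_i)/K$. Using $2\omega_i\omega_j\le\omega_i^2+\omega_j^2$, we find
$$\mathbb Eu^{0T}Ru^0\le\frac{T(\lambda)}K\sum_i\omega_i,\qquad U\ge\frac{T(\lambda)}K\sum_i\omega_i .$$
For any partition allowed in Lemma 3, (8) and (9) now give
$$\mathbb E\Psi_\lambda(v)\ge\rho\sum_i\big(\lambda_\nu^2+2+2\ln\omega_i+c_i\big)-o(\rho N). \tag{18}$$

It remains to choose the partition. Make every uncrowded index a singleton. For such an index $2\ln\omega_i+c_i=2\ln2+1>2$.

Choose a maximal set of crowded indices with mutual distances at least $2b/\lambda$. The open balls of radius $b/\lambda$ about them are disjoint, so there are at most $4N/K$ of them. Assign each crowded index to a nearest one. After sign reversals, each resulting cell satisfies $|a_i-a_j|\le4b/\lambda$.

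Let $m_0$ be given by Lemma 2(b) for $\beta=4b$ and accuracy $\epsilon/2$. Remove spread sets of size $m_0$ from each cell for as long as possible. Their indices have $c_i\ge2-\epsilon/2$.

A maximal spread subset of what remains in a cell has fewer than $m_0$ elements, and every remaining index has correlation above $1-\nu\lambda$ with one of them. By the triangle inequality, the remainder splits into fewer than $m_0$ pieces with $R_{ij}\ge1-4\nu\lambda$ in each. Pieces that are large enough are tight, and have $c_i\ge2$. The other pieces contain in total at most
$$\frac{4N}K\,m_0\max(2,K/\sqrt\lambda)=o(N)$$
indices, which we make singletons. Now (18) gives (15). ∎

## III. Example: blocks of nearly parallel bases

We place the $K$ vectors of a block on a very small $d$-dimensional spherical cap. A much weaker smooth component makes them linearly independent. It also resolves the rare blocks that contain several non-zero coefficients.

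**Theorem 2.** *Fix $d\in\{1,\dots,5\}$. If $d\le4$, fix $\theta<d/4$ and assume $K\le\rho^{-\theta}$. As $K\rho\to0$, there is a nonsingular correlation matrix with diagonal blocks of size $K$, depending on $\rho$, for which*
$$\alpha_c\le\frac{\alpha_0(K\rho)}K+\Big(d\Big(1-\frac1K\Big)+o(1)\Big)\rho,$$
*uniformly in $K$.*

*Proof.* Put $\lambda=\lambda_\nu$, $\tau=\lambda^{-4}$ and $\varsigma=\lambda^{-10}$. Choose $\gamma\in(2,5/2)$, with $2\gamma\theta<d$ if $d\le4$. Take distinct points $p_1,\dots,p_K$ of the grid $\{1/n,\dots,1\}^d$, where $n=\lceil K^{1/d}\rceil$.

Let $H$ be the Sobolev space of order $\gamma+d/2$ on $\mathbb R^d$. Its reproducing kernel $\mathsf k(p-p')$ has spectral density proportional to $(1+|\omega|^2)^{-\gamma-d/2}$. A change of variables in the Fourier integral gives
$$\|f(\cdot/r)\|_H\le r^{-\gamma}\|f\|_H\qquad(0<r\le1). \tag{19}$$
Let $G$ be the centered Gaussian field with covariance $\mathsf k$. The spectral density has a finite moment of order above four, so $G$ has a twice continuously differentiable version [15, Sec. 1.4].

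Put $\sigma(p)=(\sqrt{1-\tau^2|p|^2},\,\tau p)\in\mathbb R^{1+d}$ and
$$\Gamma_{ij}=\sigma(p_i)^T\sigma(p_j)+\varsigma^2\,\mathsf k(p_i-p_j).$$
This matrix has constant diagonal. It is positive definite because the spectral density is positive. In Lemma 1(b) we can take $h_i=\sigma(p_i)^Tg+\varsigma G(p_i)$, where now $g=(g_0,g')\sim N(0,I_{1+d})$ is independent of $G$.

For $y\in\mathbb R^{1+d}$ and $f\in H$ set
$$w_i=\sigma(p_i)^Ty+\varsigma\,(G+f)(p_i).$$
The matrix $\Gamma$ is the Gram matrix of the vectors $(\sigma(p_i),\varsigma\mathsf k(\cdot-p_i))$ in $\mathbb R^{1+d}\oplus H$. So whenever $w$ meets the constraints of Lemma 1(b),
$$\Delta\le|y-g|^2+\|f\|_H^2. \tag{20}$$

Let $\mathcal E$ be the event that $|g|\le\lambda^2$ and that $|G|$, $|\nabla G|$ and $\|\nabla^2G\|$ are at most $\lambda^2$ on $[0,1]^d$. The Borell–TIS inequality [15] gives $\Pr(\mathcal E^c)=O(e^{-c\lambda^4})$ for some $c>0$. On $\mathcal E$, the affine Taylor polynomial $G_i$ of $G$ at $p_i$ satisfies
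$$|G(p)-G_i(p)|\le\lambda^2|p-p_i|^2\qquad(p\in[0,1]^d). \tag{21}$$

It suffices to work on $\mathcal E$. Indeed, $\sqrt\Delta$ is a 1-Lipschitz function of the standard Gaussian vector $\Gamma^{-1/2}h$. By concentration about the median, for fixed $s$ and $B\ge1$,
$$\Delta\le B\text{ on }\mathcal E\quad\Longrightarrow\quad\mathbb E_h\Delta^2=O(B^2). \tag{22}$$
Let $k$ be the number of non-zero coefficients in the block. For $k\le1$ the choices below give $B=O(\lambda^4)$. By Cauchy–Schwarz, $\mathcal E^c$ then contributes $o(\nu)$ to $\mathbb E\Delta$.

*No coefficient.* Take $f=0$ and $y=(y_0,g')$, where $y_0$ is $g_0$ clipped at $\pm(\lambda-3\lambda^{-2})$. Then $\|w\|_\infty\le\lambda$. By (8), the contribution to $\mathbb E\Delta$ is at most $T(\lambda-3\lambda^{-2})=(2+o(1))\nu$.

*One coefficient.* By symmetry let $s=e_i$. Put $z=g'$ if $p_i$ maximizes $p_j^Tg'$ over $j$, and $z=0$ otherwise. Take $f=0$ and
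$$y=\mu\,\sigma(p_i)+\big(0,\ z-\varsigma\nabla G(p_i)/\tau\big),$$
with $\mu$ chosen so that $w_i=\lambda$. Then $\mu=\lambda+O(\lambda^{-2})$ and $y=(\lambda,z)+O(\lambda^{-2})$. By (21),
$$\begin{aligned}w_i-w_j&=\tfrac\mu2|\sigma(p_i)-\sigma(p_j)|^2+\tau z^T(p_i-p_j)-\varsigma\,(G-G_i)(p_j)\\&\ge(\mu\tau^2/2-\varsigma\lambda^2)\,|p_i-p_j|^2\ \ge\ 0 .\end{aligned}$$
This difference is also $o(1)$, so $w$ meets the constraints.

By (20) the mean cost is at most $\lambda^2+1+\mathbb E|g'-z|^2+o(1)$. For every $g'$, some index $i$ has $z=g'$. Summing over $i$, the contribution to $\mathbb E\Delta$ is at most
$$\nu\big(\lambda^2+1+d(1-1/K)+o(1)\big).$$

*Several coefficients.* Let $r<1$ be one third of the smallest distance between occupied points. Fix a smooth function $\chi$ with $\chi(0)=1$ and $0\le\chi(u)\le(1-|u|^2)_+$, and put $\chi_i(p)=\chi((p-p_i)/r)$. Take $y=0$ and
$$f=\sum_{s_i\ne0}\chi_i\,(\lambda^{11}s_i-G_i).$$
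The terms have disjoint supports, and $w_i=\lambda s_i$ at the occupied points. Within distance $r$ of such a point,
$$G+f=\chi_i\lambda^{11}s_i+\chi_i(G-G_i)+(1-\chi_i)G,$$
and $|p-p_i|^2\le1-\chi_i$. By (21), $|G+f|\le\chi_i\lambda^{11}+2(1-\chi_i)\lambda^2\le\lambda^{11}$ on this part of the cube. Elsewhere $f=0$. Hence $\|w\|_\infty\le\lambda$.

By (19), $\|f\|_H=O(k\lambda^{11}r^{-\gamma})$, so (20) and (22) give $\mathbb E_h\Delta=O(k^2\lambda^{22}r^{-2\gamma})$. Bound $r^{-2\gamma}$ by a sum over occupied pairs. Given that two specified points are occupied, $k^2$ has bounded mean. The contribution to $\mathbb E\Delta$ is therefore
$$O\Big(\lambda^{22}\rho^2\sum_{i\ne j}|p_i-p_j|^{-2\gamma}\Big)=O\big(\nu\,\lambda^{22}\rho K^{\max(1,\,2\gamma/d)}\big).$$
By the choice of $\gamma$, the factor $\rho K^{\max(1,2\gamma/d)}$ is at most a fixed positive power of $\nu$. So this contribution is $o(\nu)$.

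Altogether $\mathbb E\Delta\le\nu(\lambda_\nu^2+3+d(1-1/K)+o(1))$. Lemma 1(b) and (10) finish the proof. ∎

## IV. Evaluation of the best reconstruction limit

Let $\alpha_K^*(\rho)$ be the infimum of $\alpha_c$ over all sequences of correlation matrices with unit diagonal and range $K$. For such a matrix, the vectors $a_i$ in one residue class modulo $K$ are orthonormal. Thus $AA^T$ is a sum of $K$ orthogonal projections, and $\|R\|\le K$. Theorem 1, together with Theorem 2 for $d=1$ and $d=5$, gives the main result.

**Theorem 3.** *For fixed $\theta<1/4$, as $\rho\to0$ and uniformly for $1\le K\le\rho^{-\theta}$,*
$$\alpha_K^*(\rho)=\frac{\alpha_0(K\rho)}K+\Big(1-\frac1K+o(1)\Big)\rho .$$
*As $K\rho\to0$, with no other restriction on $K$,*
$$1-\frac1K-o(1)\ \le\ \frac{\alpha_K^*(\rho)-\alpha_0(K\rho)/K}{\rho}\ \le\ 5\Big(1-\frac1K\Big)+o(1).$$
*Both statements also hold for the infimum over all correlation matrices with unit diagonal and largest eigenvalue at most $K$.*

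For fixed $K$, (7) and (10) give the largest possible saving per non-zero coefficient:
$$\lim_{\rho\to0}\frac{\alpha_0(\rho)-\alpha_K^*(\rho)}\rho=2\ln K-1+\frac1K. \tag{23}$$

| Range $K$ | 1 | 2 (tridiagonal) | 3 | 4 | 10 |
|---|---|---|---|---|---|
| Measurements saved per coefficient | 0 | 0.886 | 1.531 | 2.023 | 3.705 |

A growing range changes the leading term. For $K=\lfloor\rho^{-\theta}\rfloor$ with any fixed $0<\theta<1$,
$$\lim_{\rho\to0}\frac{\alpha_K^*(\rho)}{\alpha_0(\rho)}=1-\theta .$$

Theorem 1 also covers the cyclic tridiagonal matrix of [6], which has $\|R\|\le2$. Its off-diagonal entries are at most $1/2$ in modulus, so all clusters in Case 1 are singletons. Taking $m=1$ in (16) gives $\alpha_c\ge\alpha_0(\rho)-o(\rho)$. Uniform adjacent correlation therefore gains nothing at order $\rho$. The tridiagonal matrix of Section III instead alternates between correlations close to one and equal to zero.

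## V. Conclusions and Discussion

We determined how far correlation of limited range can lower the $L_1$ reconstruction limit of the Gaussian Kronecker model at low density. Three points deserve comment.

First, when $K\rho$ is small, the best correlation of range $K$ acts like a $K$-fold reduction of the dimension, up to a bounded number of measurements per coefficient. For $K\le\rho^{-\theta}$ with $\theta<1/4$, that number is $1-1/K+o(1)$. In this regime, long-range correlation with largest eigenvalue at most $K$ does no better.

Second, the loss found in [6] does not come from redundancy as such, since the optimal bases here are almost redundant. Their correlation matrices are ill-conditioned, however, and we claim no stability against noise. Our results thus do not conflict with lower bounds for stable recovery [16].

Finally, Theorem 3 is asymptotic and assumes columns of equal variance. It does not locate the optimum at a moderate density such as $\rho=0.5$, where we have only Proposition 1. For $K=\lfloor\rho^{-\theta}\rfloor$ with $1/4\le\theta<1$, our bounds place the coefficient of $\rho$ in (3) between $1$ and $\lfloor4\theta\rfloor+1$. We do not know whether it really increases in integer steps.
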